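# The limits of inference about predictive ability with many predictors

Claude

*Autonomous unpublished manuscript*

### Abstract

We determine, for a general loss function, how accurately the population predictive ability of a linear forecasting model can be learned from $n$ observations on $m=n^\gamma$ predictors. The model may be misspecified and the data serially dependent. The answer depends on two smoothness indices $a\le b$ of the loss. Up to factors $n^{o(1)}$, the smallest possible error is $n^{-1/2}+(\sqrt m/n)^{a/2}+(m/n)^{b/2}$. Under a standard lattice hardness assumption, the smallest error possible in polynomial time is $n^{-1/2}+(m/n)^{a/2}$. When no error density is assumed, $a$ is the Hölder exponent of the loss and $b=a+1$. In each problem we obtain the critical number of predictors and an asymptotically normal t-statistic below it.

# 1 Introduction

Tests of predictive ability in the tradition of Diebold and Mariano (1995), West (1996) and McCracken (2000) concern the expected loss of a forecasting model at its population coefficients. Anatolyev (2007) showed that estimation noise distorts these tests when the number of predictors $m$ grows. He corrected them for smooth criteria when $m^2$ or $m^3$ is small relative to the regression sample. The orthogonal tests of Quaini (2026) allow general learners, but their remainder is quadratic in the estimation errors, which for dense linear models again calls for $m^2/n\to0$. These conditions are sufficient for particular statistics. They do not say how many predictors the testing problem itself can bear.

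In this paper we answer that question, criterion by criterion. Let $\theta=Ef(u_t)$, where $u_t$ is the population prediction error. Section 2 attaches two indices $a\le b$ to $f$ and to what is assumed about the error distribution. For $a\ge1$, which includes every convex loss, the optimal errors for $\theta$ have the exponents of

$$
\underbrace{\frac1{\sqrt n}+\Big(\frac mn\Big)^{a/2}}_{\text{polynomial time}}
\qquad\text{and}\qquad
\underbrace{\frac1{\sqrt n}+\Big(\frac{\sqrt m}n\Big)^{a/2}+\Big(\frac mn\Big)^{b/2}}_{\text{any procedure}} .
$$

The polynomial-time lower bound assumes hardness of continuous learning with errors. The other three bounds are unconditional.

Without a density assumption, every criterion with $1<a<\infty$ therefore has a range of $m$ in which root-$n$ inference is possible but computationally infeasible. The same holds when error densities are bounded or less than $\frac12$-Hölder. With Lipschitz densities the range is empty for every criterion. When $a=2$, the familiar condition $m^2/n\to0$ marks the computational boundary, and the statistical boundary lies beyond it.

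The closest statistical theory concerns a *known* functional of smoothness $a$ of an $m$-dimensional parameter, for which the worst-case error is $n^{-1/2}+(m/n)^{a/2}$. See Nemirovski (2000), Koltchinskii and Zhilova (2021), Koltchinskii and Li (2023), and Chang and Kuchibhotla (2026). Our polynomial-time statistic adapts the sample-split Taylor expansion of Koltchinskii and Li and adds the orthogonal correction of Chernozhukov et al. (2022) and Quaini (2026). Our main finding is that predictive ability, although an *unknown* functional of the coefficients, can be estimated faster than this benchmark, and only at superpolynomial cost.

The hardness argument builds on Bruna et al. (2021). Tiegel (2023) and Diakonikolas, Kane and Ren (2023) earlier exploited the correlation between a hidden periodic signal and a non-smooth function of a linear index. Here the hidden direction must also be the regression coefficient, which the data partly reveal. The index $b$ is a high-frequency version of the modulus of Donoho and Liu (1991). The scale $m^{1/4}n^{-1/2}$ is the classical detection boundary (Ingster and Suslina, 2003).

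We consider least squares forecasts and a fixed estimation scheme. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_p$ is an $L^p$ norm, and $c,C$ are constants free of $n$. For a kernel $K$ we put $K_h(u)=K(u/h)/h$. The *spectrum* of a function is the support of its Fourier transform. We write $\tilde O(c_n)$ for a quantity that is $O(n^\eta c_n)$ for every $\eta>0$, and similarly $\tilde O_p$. Stochastic orders are uniform over the processes allowed by Assumption 2.

Section 2 gives the setup. Sections 3 and 4 treat limited and unlimited computation, and section 5 applies the results to common criteria. Proofs are in the appendices.

# 2 Setup and asymptotic framework

We observe $(x_t,y_t)\in\mathbb R^m\times\mathbb R$ for $t=1,\dots,n$. Put

$$
\Sigma=E[x_tx_t'],\qquad \beta=\Sigma^{-1}E[x_ty_t],\qquad u_t=y_t-x_t'\beta,\qquad \theta=Ef(u_t).
$$

**Assumption 1** *The criterion is $f=f_0+f_1$. The function $f_0$ is bounded, Borel, and zero outside $[-1,1]$. The function $f_1$ is infinitely differentiable, with $|f_1^{(j)}(u)|\le C_j(1+|u|)^D$ for all $j\ge 0$ and some $D\ge1$. The criterion is not almost everywhere affine.*

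The interval $[-1,1]$ only fixes units. We describe what is known about the errors by a set $U$ of signed measures, with subsets $U_h$ for $0<h\le1$. There are two cases.

- **Case F** (distribution-free). $U$ consists of the measures of total variation at most one, and $U_h=hU$.
- **Case H$_\alpha$**, $\alpha\ge0$. $U$ consists of the signed densities of $\alpha$-Hölder norm at most one, and $U_h=\{\nu\in U:\|\nu\|_2\le h\}$. For $\alpha=0$ this is the supremum norm. For $\alpha>0$ it bounds the derivatives up to order $j=\lceil\alpha\rceil-1$ and the $(\alpha-j)$-Hölder constant of the last one.

**Assumption 2** *For a fixed, sufficiently large $C_0$,*

(i) *$\{(x_t,y_t)\}$ is strictly stationary and absolutely regular, with coefficient at lag $j$ at most $n^{C_0}e^{-j/C_0}$;*

(ii) *the eigenvalues of $\Sigma$ lie in $[1/C_0,C_0]$, and $E\exp\{(e'x_t)^2/C_0\}\le2$ for all unit vectors $e$;*

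(iii) *$E|u_t|^{8D}\le C_0$;*

(iv) *the conditional law of $y_t$ given $x_t$ belongs to $C_0U$ almost surely.*

Condition (iv) is vacuous in case F. The factor $n^{C_0}$ lets the mixing time grow logarithmically with the dimension. Neither a linear conditional mean nor homoskedasticity is imposed.

Fix a real, even Schwartz function $K$ whose Fourier transform equals one on $[-1,1]$ and zero outside $[-2,2]$. Split the criterion into a rough and a smooth part,

$$
g_h=f_0-f_0*K_h,\qquad f_h=f-g_h .
$$

Let $\|g\|_*=\sup_{\nu\in U}|\int g\,d\nu|$ and $\|g\|_{*,h}=\sup_{\nu\in U_h}|\int g\,d\nu|$. With orders taken as $h\to0$, define

$$
a=\sup\{s:\|g_h\|_*=O(h^s)\},\qquad b=\sup\{s:\|g_h\|_{*,h}=O(h^s)\}.
$$

The index $a$ measures how much the rough part can contribute to $\theta$. The index $b$ measures how much that contribution can change under a perturbation of statistical size $h$.

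**Assumption 3** *$m=\lfloor n^\gamma\rfloor$ for some $0<\gamma<1$, and $a\ge1$.*

The condition $a\ge1$ holds for every locally Lipschitz criterion. In case H$_\alpha$ it holds for every criterion of locally bounded variation. Throughout, $\delta=\sqrt{m/n}$.

**Proposition 1** *Let Assumption 1 hold and $a\ge1$.*

(a) *In case F, $b=a+1$.*

(b) *In case H$_\alpha$, $a+(\frac12-\alpha)_+\le b\le a+(1-\alpha)_+$.*

(c) *Suppose $f$ is piecewise $C^\infty$ with finitely many knots, and $s\ge0$ is the lowest order of a derivative that jumps. Then $a=s$ in case F. In case H$_\alpha$, $a=s+1+\alpha$ and $b=s+1+\max(\alpha,\frac12)$.*

We say that a family of tests *cannot resolve $n^{-\rho}$* if the following holds along some subsequence of $n$. There are values $\theta_0,\theta_1$ with $|\theta_1-\theta_0|>2n^{-\rho}$ such that, for each test in the family, the smallest power at $\theta=\theta_1$ is at most the size at $\theta=\theta_0$ plus $o(1)$. This also rules out estimators and confidence intervals with uniform accuracy $n^{-\rho}$.

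# 3 Problem with limited computation

Call a procedure *tractable* if it runs in time polynomial in $n$. It may use random numbers and a table of polynomial size that depends on $n$ and $f$ but not on the data. The table lets us treat arbitrary criteria. Real numbers are kept to polynomially many digits, and we leave rounding implicit.

Fix $0<\varepsilon<(1-\gamma)/2$ and set

$$
h=n^\varepsilon\delta,\qquad k=\lceil1/\varepsilon\rceil,\qquad \ell=\lceil\log^2n\rceil,\qquad R=\lfloor n/\log n\rfloor,\qquad P=n-R.
$$

The last $P$ dates form the prediction sample. Divide the dates $\ell,2\ell,\dots$ not exceeding $R-\ell$ into groups $0,\dots,k+3$ of equal size $N\asymp n/\log^3n$. Let $\hat\beta_0$ be OLS on group 0.

A *refinement* on a fresh set of observations splits the set into $\ell$ equal batches. It starts at $\beta^*=\hat\beta_0$ and performs, once per batch, the update

$$
\beta^*\leftarrow\beta^*+C_0^{-1}\times\text{batch mean of }x_t(y_t-x_t'\beta^*).
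$$

This makes the bias negligible even under misspecification. Let $\hat\beta_i$ be the refinement on group $i=1,\dots,k$, and put $\hat u_{it}=y_t-x_t'\hat\beta_i$. Let $\hat q$ be the OLS coefficient of $f_h'(\hat u_{0t})$ on $x_t$ in group $k+1$. Define

$$
\hat\psi_t=\sum_{j=0}^k\frac{f_h^{(j)}(\hat u_{0t})}{j!}\prod_{i=1}^j(\hat u_{it}-\hat u_{0t})-(x_t'\hat q)\,\hat u_{1t},
\qquad
\hat\theta_1=\frac1P\sum_{t=R+1}^n\hat\psi_t .
$$

This is tractable, since the derivatives of $f_h$ can be tabulated on $[-n,n]$ to any inverse polynomial accuracy.

The population counterpart of $\hat\psi_t$ is

$$
\psi_t=f_h(u_t)-(x_t'q)u_t,\qquad q=\Sigma^{-1}E[x_tf_h'(u_t)].
$$

Let $\bar\psi=P^{-1}\sum_{t>R}(\psi_t-E\psi_t)$, and let $V$ be the long-run variance of $\psi_t$. Let $\hat V$ be the sum of the sample autocovariances of $\hat\psi_t$ at lags $-\ell,\dots,\ell$.

**Theorem 1** *Under Assumptions 1–3,*

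$$
\hat\theta_1-\theta=\bar\psi-Eg_h(u_t)+o_p(n^{-1/2}),
$$

*where $\bar\psi=\tilde O_p(n^{-1/2})$ and $Eg_h(u_t)=\tilde O(h^a)$. If $a=\infty$, any finite power may replace $a$. If $a(1-\gamma)>1$, $\varepsilon$ is small enough and $V$ is bounded away from zero, then*

$$
t_1=\sqrt{P/\hat V}\,(\hat\theta_1-\theta)\xrightarrow{d}\mathcal N(0,1).
$$

Thus accuracy $n^{-\rho}$ is tractably attainable for every $\rho$ below

$$
\rho_1=\tfrac12\min\{1,\ a(1-\gamma)\}.
$$

The converse uses the following assumption.

**Assumption 4** *Let $w$ be uniform on the unit sphere of $\mathbb R^d$, and let $\Gamma=2\sqrt{2\pi d}$. Consider polynomially many pairs $(z,\phi)$, independent given $w$, with $z\sim\mathcal N(0,I_d)$ and either*

(i) *$\phi=\Gamma z'w+e \bmod 2\pi$, with independent $e\sim\mathcal N(0,\pi/2)$, or*

(ii) *$\phi$ uniform on $[0,2\pi)$ and independent of $z$.*

*For every family of circuits of size polynomial in $d$, the advantage in distinguishing (i) from (ii) tends to zero.*

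This is continuous learning with errors, with frequency parameter $2\sqrt d$ and noise parameter $\frac12$ in the normalization of Bruna et al. (2021). They show that an efficient distinguisher yields efficient quantum algorithms for worst-case lattice problems with polynomial approximation factors. Gupte, Vafa and Vaikuntanathan (2022) relate the problem to ordinary learning with errors.

**Theorem 2** *Under Assumptions 1–4, tractable tests cannot resolve $n^{-\rho}$ for any $\rho>\rho_1$.*

**Example.** Take $f(u)=|u|$ in case F, so $a=1$. The unadjusted out-of-sample mean absolute error is within $\tilde O_p(\delta)$ of $\theta$, and no tractable procedure improves on this by a power of $n$. In the hard instance, $y_t$ has an atom whose probability oscillates like $\cos(\omega x_t'\beta)$, with $\omega$ slightly above $1/\delta$. The oscillation moves $\theta$ by almost $\delta$, but it averages out at coefficients that miss $\beta$ by $\delta$.

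# 4 Problem with unlimited computation

Let $a<\infty$. We now estimate the omitted term $Eg_h(u_t)$. We first fit a law that satisfies the model restrictions, in the spirit of minimum distance estimation (Yatracos, 1985). We then evaluate the expected loss under that law at the unknown $\beta$. The second step works down to the scale $m^{1/4}n^{-1/2}$, far below the estimation error $\delta$.

Let $r_0$ be the smallest number of the form $2^{-j}h$ that is at least $h\max\{m^{-1/4},h\}$, and put $g=g_h*K_{r_0}$. In case F let $g^\circ=g_h$. In case H$_\alpha$ let $g^\circ\in L^1\cap L^2$ minimize $\|g_h-g^\circ\|_*+h\|g^\circ\|_2$ to within $1/n$. Put $g^\sharp=g^\circ*K_{r_0}$.

Let $\mathcal Q$ be the set of laws of $(x,y)$ that satisfy Assumption 2(iv) and the exponential bound in 2(ii). Choose $Q\in\mathcal Q$ to minimize, to within $1/n$,

$$
\sup_{\|\beta^*-\hat\beta_0\|\le1}\Big|E_Q\,g^\sharp(y-x'\beta^*)-\frac1N\sum_{t\in\text{group }k+2}g^\sharp(y_t-x_t'\beta^*)\Big| .
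\tag{1}
$$

The choice can be made measurably from a fixed countable subfamily, because continuous functions on $\mathbb R^m$ are separable under locally uniform convergence.

Split group $k+3$ into $B=\lceil h^{-2}\rceil$ equal parts. Let $\tilde\beta_i$ be the refinement on part $i$, and put $d_i=\hat\beta_0-\tilde\beta_i$. Writing $\partial$ for differentiation, define

$$
T(g)=E_Q\Big[\Big\{\prod_{i=1}^B\Big(1+\frac{x'd_i}{B}\,\partial\Big)g\Big\}(y-x'\hat\beta_0)\Big],
\qquad
\hat\theta_2=\hat\theta_1+T(g).
$$

The product estimates, almost without bias, the operator that shifts the argument of $g$ by $x'(\hat\beta_0-\beta)$. It is very noisy at any one $x$, and integration over a sub-Gaussian law removes the noise.

**Theorem 3** *Under Assumptions 1–3,*

$$
\hat\theta_2-\theta=\bar\psi+\tilde O_p\big(h^b+(hm^{-1/4})^a\big)+o_p(n^{-1/2}).
$$

*If $b(1-\gamma)>1$, $a(1-\gamma/2)>1$, $\varepsilon$ is small enough and $V$ is bounded away from zero, then*

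$$
t_2=\sqrt{P/\hat V}\,(\hat\theta_2-\theta)\xrightarrow{d}\mathcal N(0,1).
$$

Thus accuracy $n^{-\rho}$ is attainable for every $\rho$ below

$$
\rho_2=\tfrac12\min\{1,\ a(1-\gamma/2),\ b(1-\gamma)\}.
$$

**Theorem 4** *Under Assumptions 1–3, the family of all tests cannot resolve $n^{-\rho}$ for any $\rho>\rho_2$.*

**Remark.** Theorems 2 and 4 are proved with independent observations, standard normal predictors and $E[y_t|x_t]=x_t'\beta$. Allowing dependence and misspecification therefore costs nothing in the exponents. The lower bounds cover rolling, recursive and in-sample procedures alike.

# 5 Application

The four theorems give the critical numbers of predictors.

**Corollary 1** *Under Assumptions 1–4, let*

$$
\gamma_1=1-\frac1a,\qquad \gamma_2=\min\Big\{2-\frac2a,\ 1-\frac1b\Big\}.
$$

*When $V$ is bounded away from zero, $t_1$ is asymptotically standard normal for $\gamma<\gamma_1$ and $t_2$ is so for $\gamma<\gamma_2$, with $\varepsilon$ small. Accuracy $n^{-1/2+o(1)}$ is not tractably attainable for $\gamma>\gamma_1$, and it is not attainable at all for $\gamma>\gamma_2$. If $1<a<\infty$, then $\gamma_1<\gamma_2$ in case F and for $\alpha<\frac12$, while $\gamma_1=\gamma_2$ for $\alpha\ge1$.*

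For $a=\infty$ we take $t_2=t_1$. The last sentence follows from Proposition 1, which also gives the following pairs $(\gamma_1,\gamma_2)$.

| Criterion | No density | Bounded density | Lipschitz density |
|---|---|---|---|
| Interval coverage | not covered | $(0,\,0)$ | $(1/2,\,1/2)$ |
| Absolute or lin-lin loss | $(0,\,0)$ | $(1/2,\,3/5)$ | $(2/3,\,2/3)$ |
| Asymmetric quadratic loss | $(1/2,\,2/3)$ | $(2/3,\,5/7)$ | $(3/4,\,3/4)$ |
| Quadratic or other smooth loss | $(1,\,1)$ | $(1,\,1)$ | $(1,\,1)$ |

Computation matters even in the cells marked $(0,0)$, where the tractable error is $(m/n)^{1/2}$. The best possible error is $m^{1/4}n^{-1/2}+m/n$ for absolute loss without a density. It is $m^{1/4}n^{-1/2}+(m/n)^{3/4}$ for coverage with a bounded density.

To compare two models, subtract their expansions and compute $\hat V$ from the differences of the $\hat\psi_t$. The proofs apply unchanged if the combined data satisfy Assumption 2(i) and the difference has long-run variance bounded away from zero.

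# Conclusion

Two indices of the loss determine how many predictors a test of population predictive ability can tolerate, with and without a limit on computation. Our results identify exponents and leave subpolynomial factors and the boundary cases open. Our tail and mixing conditions are stronger than those of Anatolyev (2007). We do not treat instrumental variables or degenerate comparisons of nested models.

# A Appendix: auxiliary results

## The indices

Put $\Psi=K_{1/2}-K$ and $F_r=f_0*\Psi_r=g_r-g_{r/2}$. The spectrum of $\Psi_r$ lies in $\{1/r\le|\omega|\le4/r\}$, so all its moments vanish.

Translation invariance of $U$ gives $\|F*\chi\|_*\le\|F\|_*\|\chi\|_1$. If $F$ has spectrum in $[-\Omega,\Omega]$, then $F'=F*(K_{1/\Omega})'$, and so

$$
\|F'\|_*\le C\Omega\|F\|_* . \tag{2}
$$

To *cut off* $\nu$ is to multiply it by a fixed smooth function equal to one on $[-\frac32,\frac32]$ and zero outside $[-2,2]$. This increases its norms by at most a constant factor. Outside $[-\frac32,\frac32]$ we have $|F_r(u)|\le C_Ar^A(1+|u|)^{-2}$ for every $A$. Cutting off $\nu\in U$ therefore changes $\int F_r\,d\nu$ by $O(r^A)$.

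**Lemma 1** *If $a\ge1$, then $a=\sup\{s:\|F_r\|_*=O(r^s)\}$ and $a\le b=\sup\{s:\|F_r\|_{*,r}=O(r^s)\}$.*

**Proof.** We have $U_h\subset U$, so $b\ge a$. Also $U_h\subset(h/r)U_r$ for $r\le h$. The identity $F_r=g_r-g_{r/2}$ then shows that the two suprema are at least $a$ and $b$. Conversely, $g_h=\sum_{j\ge0}F_{2^{-j}h}$ in $\|\cdot\|_*$. For $s>1$, summing the bounds $Cr^s$, or $C(h/r)r^s$, over $r=2^{-j}h$ gives $O(h^s)$. ∎

**Proof of Proposition 1.** Part (a) is immediate from $U_h=hU$.

(b) Take a real even Schwartz function $\tilde\Psi$ whose transform is one on the spectrum of $\Psi$ and zero near the origin. Replacing $\nu$ by $\tilde\nu=\nu*\tilde\Psi_r$ leaves $\int F_r\,d\nu$ unchanged.

If $\nu\in U_r$, the Cauchy–Schwarz inequality bounds the $j$th derivative of $\tilde\nu$ by $Cr^{1/2-j}$. Its Hölder norm is thus at most $Cr^{1/2-\alpha}$, and $\|F_r\|_{*,r}\le Cr^{1/2-\alpha}\|F_r\|_*$.

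If $\nu\in U$, then $\tilde\nu\in CU$, and the vanishing moments give $\|\tilde\nu\|_\infty\le Cr^\alpha$. After cutting off, $cr^{(1-\alpha)_+}\tilde\nu\in U_r$. Hence $\|F_r\|_{*,r}\ge cr^{(1-\alpha)_+}\|F_r\|_*-O(r^A)$. Lemma 1 gives both inequalities.

(c) The distribution $f_0^{(s+1)}$ is a sum of point masses $J_l$ at knots $\tau_l$, not all zero, and a compactly supported function of bounded variation. Let $\Xi$ be the Schwartz function with $\Xi^{(s+1)}=\Psi$. It has integral zero, so

$$
F_r(u)=r^s\sum_lJ_l\,\Xi\Big(\frac{u-\tau_l}r\Big)+\text{remainder},
$$

where the remainder is $O(r^{s+1})$ in $L^\infty$ and $O(r^{s+2})$ in $L^1$. Thus $\|F_r\|_\infty\asymp r^s$, which settles case F.

In case H$_\alpha$, $\|F_r\|_*\le Cr^\alpha\|F_r\|_1=O(r^{s+1+\alpha})$. Together with (b), this bounds $a$ and $b$ from below. For $J_l\neq0$, the function $cr^\kappa\Xi((\cdot-\tau_l)/r)$ has integral of exact order $r^{s+1+\kappa}$ against $F_r$. It belongs to $U$ for $\kappa=\alpha$ and to $U_r$ for $\kappa=\max(\alpha,\frac12)$. This gives the matching upper bounds. ∎

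## Dependence and preliminary estimators

By Berbee's (1979) lemma, blocks separated by at least $\ell$ dates can be replaced by independent copies, except with probability at most the number of blocks times the mixing coefficient at lag $\ell$. This probability is smaller than any power of $n$. We therefore treat the observations in the groups as i.i.d. and independent of the prediction sample.

Applying the same coupling within each residue class modulo $\ell$ gives

$$
\frac1P\sum_{t>R}\zeta(x_t,y_t)-E\zeta=O_p\big(\|\zeta\|_2\sqrt{\ell/n}\big).
\tag{3}
$$

Here $\zeta$ may depend on the groups, which are held fixed in $E\zeta$ and $\|\zeta\|_2$.

**Lemma 2** *Put $\bar\delta=\sqrt{m\ell/N}=\tilde O(\delta)$. Then $\|\hat\beta_0-\beta\|\le\bar\delta$ with probability tending to one. Given such a $\hat\beta_0$, a refinement $\tilde\beta$ with batch size $M$, where $M/m\to\infty$, satisfies*

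$$
\|E\tilde\beta-\beta\|\le e^{-c\ell},\qquad\|\operatorname{var}\tilde\beta\|\le C/M .
$$

**Proof.** The singular values of an $N\times m$ matrix with independent isotropic sub-Gaussian rows are $\sqrt N+O_p(\sqrt m)$ (Vershynin, 2012, Theorem 5.39). So the sample second moment matrix has a bounded inverse with probability tending to one. Also $E\|N^{-1}\sum x_tu_t\|^2\le Cm/N$. This proves the first claim.

The successive errors of a refinement obey $e_{j+1}=(I-\Sigma/C_0)e_j+\eta_j$, where $\|I-\Sigma/C_0\|\le\varrho=1-C_0^{-2}$. The $\eta_j$ are martingale differences whose conditional covariances have norm at most $C(1+\|e_j\|^2)/M$. Hence

$$
E\|e_{j+1}\|^2\le\varrho^2E\|e_j\|^2+C(m/M)(1+E\|e_j\|^2),
$$

and $E\|e_j\|^2\le1$ by induction. It follows that $\|Ee_\ell\|\le\varrho^\ell$ and $\|\operatorname{var}e_\ell\|\le(2C/M)\sum_j\varrho^{2j}$. ∎

In the proofs of Theorems 1 and 3 we condition on such a $\hat\beta_0$.

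## A family of hard instances

Call $(p_0,\lambda)$ *admissible* if $p_0$ is a probability measure on $[-9,9]$ with mean zero, $\lambda$ is a signed measure with zero mass and zero mean, $|\lambda|\le p_0/3$, and both lie in $CU$ for a fixed $C$. For $\|\beta\|\le1$, consider i.i.d. observations with

$$
x\sim\mathcal N(0,I_m),\qquad
y\,|\,x\ \sim\ \tfrac12\{p_0+\cos(\omega x'\beta)\lambda\}+\tfrac12\,\mathcal N(2x'\beta,1).
\tag{4}
$$

Then $E[y|x]=x'\beta$, and Assumption 2 holds. The value of $\theta$ depends on $\beta$ only through $\sigma=\|\beta\|$, and we denote it by $\theta(\sigma,\lambda,\omega)$. With $\varphi$ the standard normal density and $G(v)=\int f(y-v)\lambda(dy)$,

$$
\theta(\sigma,\lambda,\omega)-\theta(\sigma,0,0)=\tfrac12\int G(v)\cos(\omega v)\varphi_\sigma(v)\,dv .
\tag{5}
$$

For $\sigma=0$ the right side is $G(0)/2$. Put $\chi(\lambda)=\int(d\lambda/dp_0)^2dp_0$.

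**Lemma 3** *Fix $\varepsilon>0$. Each of the following holds for infinitely many $n$, with some admissible pair.*

(a) *If $s>a$, there is $\omega\ge n^\varepsilon/\delta$ with $|\theta(\delta,\lambda,\omega)-\theta(\delta,0,0)|\ge cn^{-\varepsilon}(n^{-\varepsilon}\delta)^s$.*

(b) *If $s>b$, the same holds with $\chi(\lambda)\le Cn^{-2\varepsilon}\delta^2$ in addition.*

(c) *If $a<s<2$, there is $\sigma\asymp n^{-\varepsilon}m^{1/4}n^{-1/2}$ with $|\theta(\sigma,\lambda,0)-\theta(0,\lambda,0)|\ge c\sigma^s$.*

**Proof.** (a), (b) By Lemma 1 there are arbitrarily small $r$ with $\int F_r\,d\nu>r^s$, for some $\nu\in U$ in (a) and some $\nu\in U_r$ in (b). In case F take $\nu$ to be a signed point mass, at $\tau$ say. Necessarily $|\tau|\le\frac32$ for small $r$. In case H$_\alpha$ replace $\nu$ by $\nu*K_{r/4}$, which keeps the integral and makes $\nu$ Lipschitz with constant $C/r$.

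Cut $\nu$ off and, for a small constant $c$, set

$$
\lambda=c\{\nu-\tfrac12\nu(\cdot-6)-\tfrac12\nu(\cdot+6)\}.
$$

In case F let $p_0$ put weight $\frac16$ on each of $\pm\tau$, $\pm\tau+6$ and $\pm\tau-6$. In case H$_\alpha$ let $p_0$ be a fixed smooth even density supported on $[-9,9]$ and positive on $[-8,8]$. The pair is admissible, and $\chi(\lambda)\le Cr^2$ in (b).

The shifted copies of $\nu$ have integral $O(r^A)$ against $F_r$. Taylor's formula gives $f_1*\Psi_r=O(r^A)$ on bounded sets. Therefore

$$
\int G\Psi_r=\int(f*\Psi_r)\,d\lambda\ge cr^s .
$$

Choose $n$ with $\frac12n^{-\varepsilon}\delta\le r\le n^{-\varepsilon}\delta$. Let $T_J$ be the Taylor polynomial of degree $J$ of the exponential function, and put

$$
S(v)=\sqrt{2\pi}\,\delta\,\Psi_r(v)\,T_J(v^2/2\delta^2).
$$

Multiplication by a polynomial does not enlarge the spectrum. Since $S$ is real and even and $r\le\delta$,

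$$
S(v)=\int_{1/r}^{4/r}w(\omega)\cos(\omega v)\,d\omega,\qquad\int|w|\le C\delta/r .
$$

For $z\ge0$ we have $0\le1-e^{-z}T_J(z)\le z^{J+1}$. Also $|G(v)|\le C(1+|v|)^D$. Hence

$$
\Big|\int G\,(\Psi_r-S\varphi_\delta)\Big|\le C(r/\delta)^{2J+2},
$$

which is $o(r^s)$ for a large fixed $J$. Some $\omega\in[1/r,4/r]$ therefore makes (5), with $\sigma=\delta$, at least $c(r/\delta)r^s$ in absolute value.

(c) Let $\Theta$ be the Schwartz function with transform $\hat\Psi(\omega)/(1-e^{-\omega^2/2})$. Then $F_r=(f_0-f_0*\varphi_r)*\Theta_r$, so $\|f_0-f_0*\varphi_r\|_*>r^s$ for arbitrarily small $r$. Build $\lambda$ as above from a $\nu$ that shows this inequality, omitting the convolution with $K_{r/4}$. The cutoff and the shifts cost $O(r^A)$, and $f_1$ contributes $O(r^2)$. Thus $|\int(f-f*\varphi_r)\,d\lambda|\ge cr^s$.

By (5), the two differences $\theta(r,\lambda,0)-\theta(0,\lambda,0)$ and $\theta(r,0,0)-\theta(0,0,0)$ differ by at least $cr^s$. So one of the admissible pairs $(p_0,\lambda)$ and $(p_0,0)$ works with $\sigma=r$. Choose $n$ to match $r$. ∎

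**Lemma 4** *In (4), let $\beta$ be uniform on the sphere of radius $\sigma$, and let $H=\beta+\mathcal N(0,I_m/16n)$.*

(a) *Up to $o(1)$ in total variation, the observations from the normal component can be generated from $H$ alone, in polynomial time.*

(b) *Let $\sigma=\delta$, and write $\beta=\beta_\parallel+\beta_\perp$ with $\beta_\parallel$ the projection on $H$. Given $(H,\beta_\parallel)$, the vector $\beta_\perp$ is uniform on a sphere in $H^\perp$. Its radius is at least $\delta/5$ with probability tending to one.*

**Proof.** (a) Draw the design $X$ of these observations. With probability tending to one, $\|X\|^2\le4n$. Then $2XH+\mathcal N(0,I-XX'/4n)$ has law $\mathcal N(2X\beta,I)$ given $(X,\beta)$.

(b) The posterior density of $\beta$ on the sphere depends only on $\beta'H$. Moreover, $\beta'H/\delta^2\to1$ and $\|H\|^2/\delta^2\to17/16$ in probability. Hence $\|\beta_\perp\|^2/\delta^2\to1/17$. ∎

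# B Appendix: proofs related to limited computation

**Proof of Theorem 1.** Assumption 2(iv) gives $|Eg_h(u_t)|\le C_0\|g_h\|_*=\tilde O(h^a)$.

We use two derivative bounds. Boundedness of $f_0$ gives

$$
|f_h^{(j)}(v)|\le Ch^{-j}(1+|v|)^D. \tag{6}
$$

Next, write $f_0*K_h$ as a function smoothed at a scale of order one plus the blocks $F_r$, $r=2h,4h,\dots$. Since $a\ge1$, (2) gives $\|(f_0*K_h)'\|_*=\tilde O(1)$. Applying (2) again, for $j\ge1$,

$$
\big|E[f_h^{(j)}(u+v)\,|\,x]\big|\le\tilde O(h^{1-j})+C\,E[(1+|u|+|v|)^D\,|\,x].
\tag{7}
$$

In particular $\|q\|=\tilde O(1)$ and $\|\psi_t\|_4=\tilde O(1)$, so $\bar\psi=\tilde O_p(n^{-1/2})$ by (3).

Put $\Delta_i=\hat\beta_i-\beta$. By Lemma 2, $\|\Delta_i\|=\tilde O_p(\delta)$. For $i\ge1$ and any vector $v$ determined by the other groups,

$$
v'\Delta_i=\tilde O_p(\|v\|n^{-1/2}). \tag{8}
$$

In what follows, expectations are over a new observation with the groups fixed. Let $\tilde q=\Sigma^{-1}E[xf_h'(\hat u_0)]$. By (7) with $j=2$, $\|\tilde q-q\|=\tilde O(\delta/h)=\tilde O(n^{-\varepsilon})$. By (6) and the OLS argument in Lemma 2, $\|\hat q-\tilde q\|=\tilde O_p(n^{-\varepsilon})$. Since $\hat u_i-\hat u_0=x'(\Delta_0-\Delta_i)$, (6) and Hölder's inequality give

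$$
\|\hat\psi-\psi\|_2=\tilde O_p(n^{-\varepsilon}). \tag{9}
$$

By (3), it remains to show that $E\hat\psi=Ef_h(u)+o_p(n^{-1/2})$.

Set $\Delta_1,\dots,\Delta_k$ to zero in the sum defining $\hat\psi$. The result is the Taylor polynomial of $f_h(u)$ around $\hat u_0$. By (6), its mean differs from $Ef_h(u)$ by $\tilde O(n^{-(k+1)\varepsilon})=o(n^{-1/2})$.

Now restore the $\Delta_i$ one at a time. Each step changes the mean of the $j$th term by $v'\Delta_i$, where $v$ does not involve group $i$. By (7), $\|v\|=\tilde O_p((\delta/h)^{j-1})$. For $j\ge2$, (8) makes the change $o_p(n^{-1/2})$. For $j=1$ the change is $-\tilde q'\Sigma\Delta_1$, while the term $-(x'\hat q)\hat u_1$ has mean $\hat q'\Sigma\Delta_1$. Their sum is $o_p(n^{-1/2})$ by (8). This proves the expansion.

For normality, let $c_j$ be the autocovariances of $\psi_t$. The mixing covariance inequality bounds $|c_j|$ by $C\|\psi_t\|_4^2$ times the square root of the mixing coefficient. So $\sum_j|j||c_j|=\tilde O(1)$ and $\sum_{|j|>\ell}|c_j|\to0$.

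Cut the prediction sample into blocks of length $L=\lfloor n^{1/8}\rfloor$ separated by gaps of length $\ell$. After coupling, the gaps and the final incomplete block contribute $o_p(\sqrt n)$ to the centered sum. The long blocks are independent, with variance $LV+\tilde O(1)$ and fourth moment $\tilde O(L^4)$. The Lyapunov ratio is $\tilde O(L^3/n)\to0$, so $\sqrt{P/V}\,\bar\psi\to\mathcal N(0,1)$.

By (9), replacing $\hat\psi_t$ by $\psi_t$ changes $\hat V$ by $\tilde O_p(n^{-\varepsilon})$. Couple the pairs $(\psi_t,\psi_{t+j})$, $0\le j\le\ell$, within residue classes modulo $2\ell$. Each coupled sample autocovariance has mean absolute error $\tilde O(n^{-1/2})$. Hence $\hat V-V\to0$ in probability. Finally, the bias is $o(n^{-1/2})$ when $a(1-\gamma)>1$ and $\varepsilon$ is small. ∎

**Proof of Theorem 2.** The case $\rho>\frac12$ is covered by Theorem 4. Otherwise $\rho>a(1-\gamma)/2$. Apply Lemma 3(a) with $s$ close to $a$ and $\varepsilon<\gamma$ small. Then $\theta_0=\theta(\delta,0,0)$ and $\theta_1=\theta(\delta,\lambda,\omega)$ differ by more than $2n^{-\rho}$.

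We turn $n$ pairs from Assumption 4, with $d=\lfloor n^\varepsilon\rfloor$, into a sample from (4). Draw $(H,\beta_\parallel)$ from its law in Lemma 4(b), and put $\Lambda=\omega(\delta^2-\|\beta_\parallel\|^2)^{1/2}$. With probability tending to one, $\Lambda\ge n^\varepsilon/5>\Gamma$. Draw a uniformly random isometry $O:\mathbb R^{m-1}\to H^\perp$. The vector

$$
\beta=\beta_\parallel+\omega^{-1}O\big(\Gamma w',\sqrt{\Lambda^2-\Gamma^2},0,\dots,0\big)'
$$

is unknown to us, but jointly with $H$ it has the law in Lemma 4.

Assign each date to a component of (4) by a fair coin, and generate the normal component from $H$. For each remaining date take a pair $(z,\phi)$. Extend $z$ to $\bar z\in\mathbb R^{m-1}$ with fresh standard normals, draw one more standard normal $z_0$, and set

$$
x=O\bar z+z_0H/\|H\|,\qquad
\bar\phi=\phi+\sqrt{\Lambda^2-\Gamma^2}\,\bar z_{d+1}+\omega x'\beta_\parallel .
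$$

Draw $y$ from $p_0+e^{\pi/4}\cos(\bar\phi)\lambda$. Because $e^{\pi/4}<3$, this is a mixture of the two probability measures $p_0\pm3\lambda$. These have finite support or $C/r$-Lipschitz densities, with $r\asymp n^{-\varepsilon}\delta$. They can therefore be sampled to within $n^{-2}$ in total variation from a table of polynomial size.

The vectors $x$ are i.i.d. standard normal and independent of $(\beta,H)$. Under Assumption 4(i), $\bar\phi=\omega x'\beta+e\bmod2\pi$. Averaging over $e$ multiplies the cosine by $e^{-\pi/4}$, so $y|x$ has law $p_0+\cos(\omega x'\beta)\lambda$. Under Assumption 4(ii), $y|x$ has law $p_0$.

Up to $o(1)$ in total variation, the sample is thus a mixture of processes with $\theta=\theta_1$ in case (i), and of processes with $\theta=\theta_0$ in case (ii). Since $n$ is polynomial in $d$, a tractable test whose smallest power exceeded its size by a constant infinitely often along this subsequence would contradict Assumption 4. ∎

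# C Appendix: proofs related to unlimited computation

**Lemma 5** *The fitted law satisfies $E_Qg(y-x'\beta)-Eg(u_t)=\tilde O_p(h^b)+O_p(1/n)$.*

**Proof.** Put $\varsigma=\|g^\circ\|_\infty$ in case F and $\varsigma=\|g^\circ\|_2$ in case H$_\alpha$. We claim that

$$
\|g_h-g^\circ\|_*+h\varsigma\le\|g_h\|_{*,h}+1/n. \tag{10}
$$

This is immediate in case F. In case H$_\alpha$, $U$ is convex and weak\* compact in $L^\infty$, so the minimax theorem gives

$$
\inf_{e\in L^1\cap L^2}\ \sup_{\nu\in U}\Big\{\int(g_h-e)\nu+h\|e\|_2\Big\}
=\sup_{\nu\in U}\ \inf_{e\in L^1\cap L^2}\Big\{\int(g_h-e)\nu+h\|e\|_2\Big\}.
$$

The inner infimum on the right is $\int g_h\nu$ if $\|\nu\|_2\le h$, and $-\infty$ otherwise. This proves (10).

Since $r_0\ge h^2$, in both cases $\|g^\sharp\|_\infty\le C\varsigma/h$ and $\|(g^\sharp)'\|_\infty\le C\varsigma/h^3$. Also $Eg^\sharp(y-x'\beta^*)^2\le C\varsigma^2$ for every $\beta^*$.

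Cover the ball in (1) by an $n^{-3}$-net with at most $e^{Cm\log n}$ points. Bernstein's inequality, a union bound and the Lipschitz bound show that, at the true law, (1) is

$$
O_p\Big(\varsigma\sqrt{\frac{m\log n}N}+\frac\varsigma h\,\frac{m\log n}N+\frac{\varsigma\sqrt m}{h^3n^3}\Big)=O_p(h\varsigma).
$$

The true law belongs to $\mathcal Q$, and $\beta$ lies in the ball. Hence $E_Qg^\sharp(y-x'\beta)-Eg^\sharp(u_t)=O_p(h\varsigma+1/n)$. Under either law, the mean of $g-g^\sharp$ is at most $C\|g_h-g^\circ\|_*$ in absolute value. Now use (10). ∎

**Lemma 6** *Fix $Q\in\mathcal Q$ and $\hat\beta_0$. Let $d_1,\dots,d_B$ be i.i.d. with mean $\mu$ and covariance $W$. Let $F$ be a real Schwartz function with spectrum in $[-\Omega,\Omega]$. Put*

$$
\eta_1=\Omega^2\|\mu\|^2/B,\qquad\eta_2=\Omega^2\|W\|/B .
$$

*If $\eta_1$ and $\eta_2\sqrt m$ are smaller than a constant depending on $C_0$, then*

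$$
\big\|T(F)-E_QF(y-x'\hat\beta_0+x'\mu)\big\|_2\le C\|F\|_*\big(\eta_1+\sqrt{\eta_2}+\eta_2\sqrt m\big).
$$

**Proof.** The function $\Phi_x(v)=E_Q[F(y-x'\hat\beta_0+v)\,|\,x]$ is entire of exponential type at most $\Omega$. On the real line it is real and bounded by $C_0\|F\|_*$. Every bounded real function of this type satisfies

$$
\Phi'(v)^2+\Omega^2\Phi(v)^2\le\Omega^2\|\Phi\|_\infty^2
$$

(Duffin and Schaeffer, 1937). On such functions, for real $\tau$ and with operator norms induced by the supremum norm,

$$
\|\partial\|\le\Omega,\qquad\|1+\tau\partial\|\le(1+\tau^2\Omega^2)^{1/2},\qquad\|e^{\tau\partial}-1-\tau\partial\|\le\tau^2\Omega^2/2 .
$$

Here $e^{\tau\partial}$ is translation by $\tau$, which has norm one.

Put $A=1+(x'\mu/B)\partial$ and $w(x)=\exp\{\Omega^2(x'\mu)^2/2B\}$. Then $\|A^j\|\le w(x)$ for $j\le B$, and $E_Qw^4\le2$ for small $\eta_1$. Telescoping gives

$$
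\|A^B-e^{x'\mu\,\partial}\|\le w(x)\,\Omega^2(x'\mu)^2/2B .
$$

Since $ET(F)=E_Q(A^B\Phi_x)(0)$, the bias is at most $C\|F\|_*\eta_1$.

For the variance, expand the product over subsets $I\subset\{1,\dots,B\}$:

$$
T(F)=\sum_IB^{-|I|}E_Q\Big[c_{|I|}(x)\prod_{i\in I}x'(d_i-\mu)\Big],
\qquad c_j(x)=(\partial^jA^{B-j}\Phi_x)(0).
$$

We have $|c_j(x)|\le C_0\|F\|_*\Omega^jw(x)$, and terms with different $I$ are uncorrelated. The terms with $|I|=1$ have total variance at most

$$
B^{-1}\|W\|\,\|E_Q[c_1(x)x]\|^2\le C\|F\|_*^2\eta_2 .
$$

Let $\tilde x$ be an independent copy of $x$, and put $Z=\Omega^2|x'W\tilde x|/B$. The terms with $|I|\ge2$ have total variance

$$
\sum_{j\ge2}\binom Bj B^{-2j}E\big[c_j(x)c_j(\tilde x)(x'W\tilde x)^j\big]
\le C\|F\|_*^2\,E\big[w(x)w(\tilde x)Z^2e^Z\big].
$$

Let $e$ be a unit vector in the direction of $W\tilde x$. Then $Z\le\eta_2\sqrt m\,Y$, where $Y=\frac12\{(e'x)^2+\|\tilde x\|^2/m\}$. The Jensen and Cauchy–Schwarz inequalities give $E\exp(Y/C_0)\le2$. For small $\eta_2\sqrt m$, the last display is therefore at most $C\|F\|_*^2\eta_2^2m$. ∎

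**Proof of Theorem 3.** For large $n$ we have $r_0\le h/2$, so $K_h*K_{r_0}=K_h$. Hence $g_h-g=g_{r_0}$, and $g$ is the sum of the $O(\log n)$ blocks $F_r$ with $r=h,h/2,\dots,2r_0$. Proposition 1 gives $b\le a+1\le2a$, so

$$
|Eg_{r_0}(u_t)|=\tilde O(r_0^a)=\tilde O\big(h^b+(hm^{-1/4})^a\big).
$$

By Theorem 1 and Lemma 5, it remains to bound $T(g)-E_Qg(y-x'\beta)$.

Condition on $\hat\beta_0$ and $Q$. The refinements $\tilde\beta_i$ have batch size of order $Nh^2/\ell=m(h/\bar\delta)^2$, so Lemma 2 applies. It gives

$$
\|\mu-(\hat\beta_0-\beta)\|\le e^{-c\ell},\qquad\|\mu\|\le2\bar\delta,\qquad\|W\|\le C\ell B/N .
$$

The Lipschitz constant of $g$ is polynomial in $n$. Replacing $\hat\beta_0-\mu$ by $\beta$ therefore costs $o(1/n)$.

Apply Lemma 6 to $F_r$ with $\Omega=4/r$. Then

$$
\eta_1\le C\bar\delta^2h^2/r^2,\qquad\eta_2\le C\ell/(Nr^2).
$$

Because $r\ge h^2$ and $r\ge hm^{-1/4}$, both $\eta_1$ and $\eta_2\sqrt m$ are $O(\bar\delta^2/h^2)=o(1)$. Uniformly in $r$, the $L^2$ error of the block is thus

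$$
\tilde O\Big(r^{a-2}h^4+\frac{r^{a-1}}{\sqrt n}+\frac{r^{a-2}\sqrt m}n\Big).
$$

We bound the three terms in turn.

- On $h^2\le r\le h$, the first is at most $h^{2a}+h^{a+2}\le2h^b$.
- If $a>1$, the second is smaller than $n^{-1/2}$ by a power of $n$. If $a=1$, it equals $n^{-1/2}\le hm^{-1/4}$.
- If $a\ge2$, the third is smaller than $n^{-1/2}$ by a power of $n$. If $a<2$, it is at most $(hm^{-1/4})^a$, because $\sqrt m/n\le(hm^{-1/4})^2$.

Summing over the blocks proves the expansion. Normality follows as in Theorem 1. ∎

**Proof of Theorem 4.** We treat the three terms of $\rho_2$ in turn. Each time we give two mixtures of processes, with $\theta$ constant within each, whose values of $\theta$ differ by more than $2n^{-\rho}$ and whose total variation distance tends to zero.

*Suppose $\rho>\frac12$.* As $f$ is not almost everywhere affine, there is a smooth compactly supported $\lambda$ with zero mass and mean and with $\int f\lambda\ne0$. Let $y$ be independent of a standard normal $x$, with density either $\varphi$ or $\varphi+n^{-\rho'}\lambda$, where $\frac12<\rho'<\rho$. The values of $\theta$ differ by $cn^{-\rho'}$. The chi-squared divergence between the samples is $O(n^{1-2\rho'})\to0$.

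*Suppose $a(2-\gamma)/4<\rho\le\frac12$.* Then $a<2$. Apply Lemma 3(c) with $s$ close to $a$ and $\varepsilon$ small. In (4) with $\omega=0$, compare $\beta=0$ with $\beta$ uniform on the sphere of radius $\sigma$. The first component does not involve $\beta$, so by Lemma 4(a) it suffices to compare the laws of $H$. With $\tilde\beta$ an independent copy of $\beta$, their chi-squared divergence is

$$
E\exp(16n\,\beta'\tilde\beta)-1\le\exp(128\,n^2\sigma^4/m)-1\to0 .
$$

We used $Ee^{\tau w_1}\le e^{\tau^2/2m}$ for $w$ uniform on the unit sphere of $\mathbb R^m$.

*Suppose $\rho>b(1-\gamma)/2$.* Apply Lemma 3(b) with $s$ close to $b$ and $\varepsilon$ small. Let $\beta$ be uniform on the sphere of radius $\delta$, and compare (4) with and without $\lambda$. Reveal the component labels and $(H,\beta_\parallel)$, which have the same law under both hypotheses. By Lemma 4, only the at most $n$ observations of the first component matter, and we may assume $\|\beta_\perp\|\ge\delta/5$.

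One such observation has likelihood ratio $L_\beta=1+\cos(\omega x'\beta)(d\lambda/dp_0)(y)$. Under the hypothesis without $\lambda$,

$$
E[L_\beta L_{\tilde\beta}]=1+\tfrac12\chi(\lambda)\Big(e^{-\omega^2\|\beta-\tilde\beta\|^2/2}+e^{-\omega^2\|\beta+\tilde\beta\|^2/2}\Big).
$$

Let $\beta,\tilde\beta$ be independent draws given $(H,\beta_\parallel)$. The cosine of the angle between $\beta_\perp$ and $\tilde\beta_\perp$ exceeds $\frac12$ in absolute value with probability at most $2e^{-(m-1)/8}$. Outside that event, $\|\beta\pm\tilde\beta\|\ge\delta/5$. Since $\omega\delta\ge n^\varepsilon$ and $n\chi(\lambda)\le Cmn^{-2\varepsilon}$, the conditional chi-squared divergence is at most

$$
\exp\big(ne^{-n^{2\varepsilon}/50}\big)-1+2\exp\Big(Cmn^{-2\varepsilon}-\frac{m-1}8\Big)\to0 .
$$

∎
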